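# The choice of norm in the nearest neighbor estimate of the residual variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Devroye, Györfi, Lugosi, and Walk estimate the residual variance using Euclidean nearest neighbors. We ask how the fluctuations of their estimate depend on the norm, and find that the Euclidean norm is extremal twice, in opposite directions. First, in every sufficiently large dimension it gives the largest asymptotic variance. Equivalently, among all unit balls, ellipsoids and only ellipsoids maximize the variance of the volume of the typical Poisson–Voronoi cell. In every dimension we determine this variance, for every norm, up to a universal factor. Second, for a smooth regression function and a uniform design, the part of the variance due to the positions of the training points is $O(n^{-1-4/d})$ if the unit ball is an ellipsoid, and of exact order $n^{-1-2/d}$ otherwise. This holds for all $d\ge2$ and also applies to Monte Carlo integration with Voronoi weights.

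**Key words:** residual variance, nearest neighbors, Poisson–Voronoi cell, affine isoperimetric inequality, characterization of ellipsoids.

## 1 Introduction

A nearest neighbor method requires a norm, and the Euclidean norm is usually taken by default. This paper asks whether that is a good choice for the estimate of the residual variance proposed by Devroye, Györfi, Lugosi, and Walk [9]. The question can be answered independently of the data distribution, because the geometry enters their central limit theorem through a single constant.

Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$, let $\mu$ be the law of $X$, and put $m(x)=\mathbb E[Y\mid X=x]$ and $M_2(x)=\mathbb E[Y^2\mid X=x]$. The residual variance is $\mathbb E[Y^2]-\mathbb E[m(X)^2]$. Given independent copies $(X_i,Y_i)$, $(X_i',Y_i')$, $i\le n$, of $(X,Y)$, the second term is estimated in [9] by
$$S_n=\frac1n\sum_{i=1}^nY_i'\,Y_{1,n}(X_i').$$
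Here $X_{1,n}(x)$ is the point closest to $x$ among $X_1,\dots,X_n$, ties being broken by index, and $Y_{1,n}(x)$ is its label. We measure distances in the norm $\|\cdot\|_K$ whose unit ball is an arbitrary origin-symmetric convex body $K$. The norm affects the noise from the labels $Y_i$ through a constant $\alpha(K)$, the second moment of the volume of the typical Poisson–Voronoi cell. It also affects the design term
$$W_n=\sqrt n\,\big(\mathbb E[S_n\mid X_1,\dots,X_n]-\mathbb ES_n\big),$$
whose variance is shown in [9] to tend to zero.

The Euclidean constant $\alpha(d)$ was computed in low dimensions by Gilbert [14]. Alishahi and Sharifitabar [1] proved that $\alpha(d)-1$ has order $d^{-1/2}\kappa^d$, where
$$\kappa=\frac4{3\sqrt3}=0.7698\ldots$$
Devroye, Györfi, Lugosi, and Walk [8] and Gibbs and Chen [13] showed that the same constant arises for every density, and Chen and Han [4] found it in the variance of matching estimators. Irlbeck, Kabluchko, and Müller [17] describe the shape of the Euclidean cell in high dimensions. For other norms, the closest work known to us is that of Newman and Rinott [20], who proved that the volume of the typical $\ell_p$ cell tends to one as $d\to\infty$. Extremal variances have been determined for Poisson hyperplane tessellations (Schneider [23]), but we know of no such result for Voronoi cells.

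We prove that ellipsoids are the unique maximizers of $\alpha(K)$ when $d$ is large. We also prove, for every $d\ge2$, that they are the only bodies for which the leading term of $\mathrm{Var}(W_n)$ vanishes.

The first proof follows a scheme of Christ [6]: a functional inherits its maximizers from a nearby functional that satisfies a stable rearrangement inequality. Here the small parameter comes from the dimension, so all constants must be tracked in $d$. The expansion around the ball is modeled on [6]. The passage from local to global stability along a flow is taken from Christ [7] and from Dolbeault, Esteban, Figalli, Frank, and Loss [10]. The second result rests on an identity of Sibson [24], and on showing that the resulting cancellation occurs for no other norm.

The results are stated in Section 2, applied to numerical integration in Section 3, and proved in Section 4.

## 2 The fluctuations of the estimate in an arbitrary norm

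Let $B$ be the unit ball of the Euclidean norm $|\cdot|$. We scale the Lebesgue measure $\lambda$, also written $dx$, so that $\lambda(B)=1$. Dilating $K$ does not change nearest neighbors, so we always assume $\lambda(K)=1$. Put
$$v(x)=\|x\|_K^d,\qquad K_x=x+\|x\|_KK .$$
Thus $K_x$ is the ball centered at $x$ that passes through the origin, and its volume is $v(x)$. Define
$$\alpha(K)=\iint e^{-\lambda(K_x\cup K_y)}\,dx\,dy. \tag{2.1}$$
If the origin is added to a Poisson process of intensity $\lambda$, the volume of its Voronoi cell has mean $1$ and variance $\alpha(K)-1$. The constant is invariant under volume-preserving linear maps, and $\alpha(B)=\alpha(d)$.

The limit law of [9] extends routinely to all norms.

**Proposition 1.** *Suppose that $X$ has a density, $Y$ is bounded, and $\sigma_1^2=\int M_2^2\,d\mu-(\int m^2d\mu)^2>0$. Then $\sqrt n(S_n-\mathbb ES_n)$ is asymptotically normal with mean zero and variance*
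$$\sigma_1^2+\alpha(K)\int(M_2-m^2)\,m^2\,d\mu .$$

All distributions for which the last integral is positive therefore rank the norms in the same order. Our main result identifies the worst norm. Let $\Delta(K)=\min_E\lambda(K\triangle E)$, where $E$ runs over the centered ellipsoids of volume one.

**Theorem 1.** *There is a $d_0$ such that for all $d\ge d_0$ and all $K$,*
$$\alpha(K)-1\le\big(1-d^{-48}\Delta(K)^2\big)\big(\alpha(d)-1\big).$$
*In particular, $\alpha(K)\le\alpha(d)$, with equality if and only if $K$ is an ellipsoid.*

The next theorem shows how much a change of norm can gain. Let $\mathcal E(K)$ be the probability that the sum of three independent uniform points of $K$ lies in $K$.

**Theorem 2.** *For all $d\ge1$ and all $K$,*
$$\tfrac3{16}\,\mathcal E(K)\le\alpha(K)-1\le15\,\mathcal E(K),\qquad 2^{-d}\le\mathcal E(K)\le\mathcal E(B)\le\kappa^d .$$

For the cube, $\mathcal E(K)=(2/3)^d$. Hence the maximum norm reduces $\alpha-1$ by an exponential factor, while no norm brings it below order $2^{-d}$.

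**Remark.** We have not computed $d_0$, and our proof would give a large value. For $d<d_0$, Theorem 2 yields only $\alpha(K)-1\le80(\alpha(d)-1)$. We conjecture that $\alpha(K)\le\alpha(d)$ in every dimension. In the plane, integrating (2.1) gives about $1.271$ for the square, against $1.280$ for the disc.

For the design term the ranking is reversed, and the norm changes the rate of convergence.

**Theorem 3.** *Let $d\ge2$, let $X$ be uniform on $B$, and let $m\not\equiv0$ be a $C^2$ function with compact support in the interior of $B$. If $K$ is an ellipsoid, then*
$$\mathrm{Var}(W_n)=O(n^{-4/d}).$$
*For every other $K$,*
$$0<\liminf_{n\to\infty}n^{2/d}\,\mathrm{Var}(W_n)\le\limsup_{n\to\infty}n^{2/d}\,\mathrm{Var}(W_n)<\infty .$$

None of these results requires $K$ to be smooth or strictly convex.

## 3 Illustration: Monte Carlo integration

Let $X$ and $m$ be as in Theorem 3, and let $A_n(X_j)$ be the Voronoi cell of $X_j$. One may estimate $\int m\,d\mu$ by
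$$Q_n=\sum_{j=1}^n m(X_j)\,\mu(A_n(X_j))=\int_B m(X_{1,n}(x))\,dx .$$
On the line this is a random trapezoidal rule, whose mean squared error is $O(n^{-4})$ by Yakowitz, Krimmel, and Szidarovszky [25]. In higher dimensions, rules of this type were analyzed for Hölder integrands by Leluc, Portier, Segers, and Zhuman [19] and by Chenavier, Delepoulle, Renaud, and Vandewièle [5]. The rate obtained in the Lipschitz case is $n^{-1/2-1/d}$. The unusually small long-range fluctuations of Euclidean Voronoi weights were noticed in physics by Farago, Semenov, Frey, and Baschnagel [12]; see also Klatt, Last, Lotz, and Yogeshwaran [18].

For every norm the bias of $Q_n$ is exponentially small. Indeed, with
$$p_x(w)=\mu(x+\|w-x\|_KK), \tag{3.1}$$
we have
$$\mathbb EQ_n=\int m(w)\int_Bn(1-p_x(w))^{n-1}dx\,dw .$$
For $w$ in the support of $m$, the quantity $p_x(w)$ equals $v(x-w)$ when $x$ is near $w$, and is bounded below otherwise. So the inner integral is $1+O(e^{-cn})$.

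We prove Theorem 3 in a form that also covers $\sqrt n(Q_n-\mathbb EQ_n)$. Consequently, the root mean squared error of $Q_n$ is $O(n^{-1/2-2/d})$ when $K$ is an ellipsoid. This is the optimal rate for randomized integration over $C^2$ classes (Novak [21]). For any other norm, however close to Euclidean, the error has order $n^{-1/2-1/d}$ for every such integrand.

## 4 Proofs

In the lemmas and in the proofs of Theorems 1 and 2, $c$ and $C$ denote positive constants independent of $d$ and $K$. We write $d\theta$ for the uniform probability measure on the unit sphere, so that $dx=d\tau\,d\theta$ when $x=\tau^{1/d}\theta$. Identifying sets with their indicators, put
$$\Lambda(h_1,h_2,h_3,h_4)=\iiint h_1(x_1)h_2(x_2)h_3(x_3)h_4(-x_1-x_2-x_3)\,dx_1dx_2dx_3 .$$
We need two classical inequalities and one computation.

**Lemma 1.** (Brascamp, Lieb, and Luttinger [3]) *Let $A_i\subset\mathbb R^d$ be finitely many sets of finite measure and let $b_{ij}\in\mathbb R$. The integral $\int\prod_i\mathbf 1_{A_i}(\sum_jb_{ij}x_j)\prod_jdx_j$ does not decrease when each $A_i$ is replaced by the centered Euclidean ball of the same measure.*

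**Lemma 2.** (Beckner [2]) $|\Lambda(h_1,\dots,h_4)|\le\kappa^d\prod_i\|h_i\|_{4/3}$.

For $\ell\in\mathbb R^4$, let $B_i$ be the centered Euclidean ball of volume $e^{\ell_i}$ and let $r_i$ be its radius. Define
$$Z(\ell)=\Lambda(B_1,\dots,B_4),\qquad k_\ell(\theta,\theta')=e^{\ell_1+\ell_2}(\mathbf 1_{B_3}*\mathbf 1_{B_4})(r_1\theta+r_2\theta'),$$
so that $\partial_1\partial_2Z=\iint k_\ell$.

**Lemma 3.** *For large $d$ we have $Z(0)\ge cd^{-5}\kappa^d$. As $d\to\infty$, uniformly for bounded $\ell$ and for $j=0,4$,*
$$\frac{Z(\ell)}{Z(0)}\to e^{\frac34\sum\ell_i},\qquad\frac{\partial_1Z(\ell)}{Z(\ell)}\to\frac34,\qquad\frac1{Z(\ell)}\iint k_\ell(\theta,\theta')(\theta\cdot\theta')^j\,d\theta\,d\theta'\to\frac9{16}\,3^{-j}.$$

**Proof.** Under $dx_1dx_2dx_3$, the Gram matrix $\Gamma$ of $x_1,x_2,x_3$ has density $c_d(\det\Gamma)^{(d-4)/2}$ on the positive definite cone. The set $\{\max_i\Gamma_{ii}\le1\}$ has mass one and volume at most $8$, and $\det\Gamma\le1$ on it. Hence $c_d\ge1/8$.

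Put $x_4=-x_1-x_2-x_3$. As linear coordinates for $\Gamma$ use $q=(|x_i|^2)_{i\le4}$ and $u=(x_1\cdot x_2,x_1\cdot x_3)$. The function $\log\det\Gamma$ has negative definite Hessian and is invariant under permutations of the four vectors. For $q=\mathbf 1$ its unique maximum is therefore at $u=(-1/3,-1/3)$, where $\det\Gamma=16/27=\kappa^2$. The function $q\mapsto\max_u\log\det\Gamma$ is smooth near $\mathbf 1$, symmetric, and increases by $3\log t$ under $q\mapsto tq$. So its partial derivatives at $\mathbf 1$ equal $3/4$.

Write $q=\mathbf 1+2z/d$ and let $\pi_d$ be the density of $z$. Laplace's method in $u$ gives
$$\pi_d(0)\ge cd^{-5}\kappa^d,\qquad\pi_d(z)/\pi_d(0)\to e^{\frac34\sum z_i}$$
locally uniformly. It also shows that, given $z$, the vector $u$ concentrates at $(-1/3,-1/3)$.

As a marginal of a log-concave function, $\pi_d$ is log-concave. Hence $\pi_d(z)\le\pi_d(0)e^{\gamma_d\cdot z}$ with $\gamma_d\to\frac34\mathbf 1$. Now $Z(\ell)$ is the integral of $\pi_d$ over the orthant $\{z_i\le\frac d2(e^{2\ell_i/d}-1),\ i\le4\}$. Up to factors tending to one, $\partial_1Z$ and $\partial_1\partial_2Z$ are its integrals over the corresponding faces. Since $\theta\cdot\theta'=u_1/\sqrt{q_1q_2}$, the claims follow by dominated convergence. □

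### Proof of Theorem 2

We begin with Theorem 2, since its proof sets up the decomposition used for Theorem 1. Let $g=\mathbf 1_K*\mathbf 1_K$, so that $\mathcal E(K)=\Lambda(K,K,K,K)=\int g^2$. As $g$ is a probability density on $2K$, the Cauchy–Schwarz inequality gives $\mathcal E(K)\ge2^{-d}$. Lemmas 1 and 2 give the upper bounds on $\mathcal E(K)$.

Put $I=I(x,y)=\lambda(K_x\cap K_y)$ and $\varphi(t)=e^t-1-t$. Then $\alpha(K)=1+T(K)+R(K)$, where
$$T(K)=\iint e^{-v(x)-v(y)}I\,dx\,dy,\qquad R(K)=\iint e^{-v(x)-v(y)}\varphi(I)\,dx\,dy. \tag{4.1}$$

Write $I$ as an integral over $w$, and set $(x_1,x_2,x_3,x_4)=(x,w-x,-y,y-w)$ and $v_i=v(x_i)$. Then $T(K)$ is the integral of $e^{-v_1-v_3}\mathbf 1\{v_2\le v_1,\ v_4\le v_3\}$ over $\sum x_i=0$. Averaging over the exchanges $x_1\leftrightarrow x_2$ and $x_3\leftrightarrow x_4$ turns the integrand into $\frac14e^{-\max(v_1,v_2)-\max(v_3,v_4)}$. Therefore
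$$T(K)=\frac14\int_0^\infty\!\!\int_0^\infty e^{-s-t}\Lambda_{s,t}(K)\,ds\,dt, \tag{4.2}$$
where $\Lambda_{s,t}(K)=\Lambda(s^{1/d}K,s^{1/d}K,t^{1/d}K,t^{1/d}K)$. Since $\Lambda_{s,t}(K)/\mathcal E(K)$ lies between $\min(s,t)^3$ and $\max(s,t)^3$,
$$\tfrac3{16}\mathcal E(K)\le T(K)\le\tfrac{45}{16}\mathcal E(K).$$

To bound $R$, consider configurations $\omega=(x,y,w_1,w_2)\in(\mathbb R^d)^4$. Call the six vectors $x$, $y$, $w_i-x$, $w_i-y$ the *edges* of $\omega$, and define
$$\Pi(d\omega)=e^{-\max_ev(e)}d\omega,$$
where the maximum is over the edges. The configurations with all edges in $s^{1/d}K$ have measure $s^4\int g^3$, so $\Pi$ has total mass $24\int g^3$. Since $I\le\min(v(x),v(y))$, we have
$$e^{-v(x)-v(y)+I}\le e^{-\max_ev(e)}\qquad\text{whenever }w_1,w_2\in K_x\cap K_y. \tag{4.3}$$
As $\varphi(I)\le I^2e^I/2$ and $g\le1$, this gives $0\le R(K)\le12\int g^3\le12\,\mathcal E(K)$. □

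### Proof of Theorem 1

Let $\rho_K(\theta)=1/\|\theta\|_K$. For bodies of volume one, define
$$D(K,E)=\int\big(\rho_K^{d/2}-\rho_E^{d/2}\big)^2d\theta=2-2\lambda\{x:\|x\|_K\|x\|_E\le1\}.$$
Then $\sqrt D$ is a metric that is invariant under volume-preserving linear maps. Since $\lambda(K\triangle E)=\int|\rho_K^d-\rho_E^d|\,d\theta$,
$$D(K,E)\le\lambda(K\triangle E)\le2\sqrt{D(K,E)}. \tag{4.4}$$
Let $D(K)$ be the minimum of $D(K,E)$ over centered ellipsoids of volume one. It is attained, because $\rho_E\to0$ in measure when $E$ degenerates, and then $D(K,E)\to2$. Both $T$ and $R$ are invariant under the same maps, so we may assume that $D(K)=D(K,B)=:D$.

We show that for large $d$,
$$T(K)\le T(B)-c\,d^{-46}\kappa^dD \tag{4.5}$$
and
$$R(K)\le R(B)+Cd\,(3/4)^dD. \tag{4.6}$$
The theorem follows, because $3/4<\kappa$, $\Delta(K)^2\le4D$, and $\alpha(d)-1\le15\kappa^d$.

Write $\rho_K^d=e^f$, and extend the even function $f$ by $f(x)=f(x/|x|)$. Put
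$$G=e^{f/2}-1,\qquad F=e^f-1=2G+G^2 .$$
On the sphere, $\int F=0$, $\int G^2=D$ and $\int G=-D/2$. For every $\eta>0$,
$$\int_{|f|>\eta}(1+e^f)\,d\theta\le C_\eta D. \tag{4.7}$$
Differentiating $D(K,e^{tA}B)$ at $t=0$, for symmetric $A$ with trace zero, gives $\int G(\theta)\,\theta\cdot A\theta\,d\theta=0$. Thus $G$ is orthogonal to the spherical harmonics of degree two.

**Proof of (4.5).**
Suppose first that $D\le d^{-41}$. Fix $s,t\in[1,2]$, and put $(s_1,\dots,s_4)=(s,s,t,t)$, $\ell_i=\log s_i$ and $Z=Z(\ell)=\Lambda_{s,t}(B)$. Write
$$\mathbf 1_{r_iK}=\mathbf 1_{B_i}+h_i,\qquad h_i=h_i'+h_i'',\qquad h_i'=h_i\mathbf 1\{|f|\le\eta\}.$$
Here $\eta$ is a small absolute constant, chosen before $d_0$. Let $D'=\int_{|f|\le\eta}G^2$ and $F'=F\mathbf 1\{|f|\le\eta\}$. We expand $\Lambda_{s,t}(K)$ by multilinearity. The estimates below use only $s_i\in[1,2]$, so they apply to every ordering of the indices.

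*Linear terms.* Let $\psi(\tau)$ be the value of $s_1\mathbf 1_{B_2}*\mathbf 1_{B_3}*\mathbf 1_{B_4}$ at $|x|^d=s_1\tau$. Since $\int F=0$,
$$\Lambda(h_1,B_2,B_3,B_4)=\int d\theta\int_1^{e^{f(\theta)}}(\psi(\tau)-\psi(1))\,d\tau .$$
By Lemma 3, $\psi(\tau)/Z\to\frac34\tau^{-1/4}$ locally uniformly. The convolution is a nonincreasing log-concave function of $|x|$, so $\log\psi$ is concave in $\log\tau$. Hence the one-sided derivatives converge too: $\psi'(\tau)/Z\to-\frac3{16}\tau^{-5/4}$ uniformly on $[1/2,2]$.

Where $|f|\le\eta$, the inner integral is therefore
$$-\big(\tfrac3{32}+O(\eta)+o(1)\big)ZF^2\le-\tfrac13ZG^2 .$$
Elsewhere, as $\psi$ is nonincreasing, it is at most $-cZ\min(F^2,|F|)\le-cZG^2$. The four linear terms thus sum to at most
$$-Z\big(\tfrac43D'+c(D-D')\big). \tag{4.8}$$

*Terms with two factors $h_i'$ and two balls.* On the supports of $h_1'$ and $h_2'$, the point $x_1+x_2$ is within $3\eta/d$ of $r_1\theta+r_2\theta'$, where $\theta,\theta'$ are the directions of $x_1,x_2$. Let $k^\pm$ be $k_\ell$ with $\ell_3$ replaced by $\ell_3\pm4\eta$. This changes $r_3$ by at least $3\eta/d$. So both $s_1s_2(\mathbf 1_{B_3}*\mathbf 1_{B_4})(x_1+x_2)$ and $k_\ell(\theta,\theta')$ lie between $k^-$ and $k^+$. By the Cauchy–Schwarz inequality and rotation invariance,
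$$\Big|\Lambda(h_1',h_2',B_3,B_4)-\iint k_\ell F'(\theta)F'(\theta')\Big|\le\|F'\|_2^2\iint(k^+-k^-)=(O(\eta)+o(1))Z\|F'\|_2^2 .$$

By the Funk–Hecke formula (see [15]), $k_\ell$ acts on harmonics of degree $j$ with eigenvalue $\iint k_\ell P_j(\theta\cdot\theta')$. Here $P_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,\zeta)^j$, and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. For $j\ge4$,
$$|P_j(t)|\le\mathbb E\big(t^2+(1-t^2)\zeta^2\big)^2\le t^4+\frac3{d-1}.$$
By Lemma 3, these eigenvalues are at most $(1/144+o(1))Z$, and all eigenvalues are at most $Z$.

As $F'$ is even, only degrees $0$ and $2$ remain. The projection $P$ onto these degrees has rank at most $d^2$ and commutes with rotations, so $\|Ph\|_2\le d\|h\|_1$ for every $h$. We have $\|PG\|_2=D/2$, and $\|F'-2G\|_1\le C_\eta D$ by (4.7). Hence $\|PF'\|_2\le C_\eta dD$. Finally, $\|F'\|_2^2=(4+O(\eta))D'$. For small $\eta$ and large $d$, the six terms of this type sum to at most
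$$Z\big(\tfrac13D'+C_\eta d^2D^2\big). \tag{4.9}$$

*Other terms.* Every remaining term except $Z$ itself contains either three factors $h_i$, or one factor $h_i''$ together with some $h_j$ or $h_j'$. By (4.4) and (4.7), $\|h_i\|_{4/3}\le CD^{3/8}$ and $\|h_i''\|_{4/3}\le C_\eta D^{3/4}$. By Lemmas 2 and 3, each such term is at most
$$C_\eta\kappa^dD^{9/8}\le C_\eta d^{-1/8}ZD. \tag{4.10}$$

Adding (4.8)–(4.10) gives $\Lambda_{s,t}(K)\le(1-cD)\Lambda_{s,t}(B)$ for $s,t\in[1,2]$. For all other $s,t$, Lemma 1 gives $\Lambda_{s,t}(K)\le\Lambda_{s,t}(B)$. By (4.2),
$$T(K)\le T(B)-cd^{-5}\kappa^dD(K)\qquad\text{if }D(K)\le d^{-41}. \tag{4.11}$$

Now let $D(K)>d^{-41}$. Given a direction, write $K=\{(z,h):|h-b(z)|\le l(z)\}$, where $h$ is the coordinate in that direction. Replace $b$ by $(1-\tau)b$, for $0\le\tau\le1$. This gives a continuous path of symmetric convex bodies of volume one, from $K$ to its Steiner symmetral.

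Along this path $\Lambda_{s,t}$, and hence $T$, is nondecreasing. Indeed, for fixed $z_1,\dots,z_4$, the integral over the four chords is a convolution of four centered intervals, evaluated at $1-\tau$ times the sum of the original midpoints. Such a convolution is even and unimodal.

A suitable sequence of successive Steiner symmetrals of $K$ converges to $B$ (see [22, Section 10.3]). By (4.4), $D(\cdot)$ is continuous along the concatenated paths, so they contain a body $K'$ with $D(K')=d^{-41}$. Then $T(K)\le T(K')$. Applying (4.11) to $K'$ and using $D(K)\le2$ proves (4.5).

**Proof of (4.6).**
*Truncation.* Call a vector $x$ *bad* if $|f(x)|>1/10$. Put $\tilde f=f\mathbf 1\{|f|\le1/10\}$ and
$$\tilde v(x)=|x|^de^{-\tilde f(x)},\qquad\tilde K_x=\{w:\tilde v(w-x)\le\tilde v(x)\}.$$
Define $\tilde I$ and $\tilde R$ from these as in (4.1).

Suppose that neither $x$ nor $y$ is bad. Let $I''$ be the measure of those $w\in K_x\cap K_y$ for which $w-x$ or $w-y$ is bad. Then $I-I''\le\tilde I$, so $\varphi(I)\le\varphi(\tilde I)+I''Ie^I$. If $x$ or $y$ is bad, we use $\varphi(I)\le I^2e^I$. By (4.3),
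$$R(K)\le\tilde R+\Pi\{\text{some edge is bad}\}.$$

The six edges play symmetric roles: one may exchange $x$ and $y$, or permute $0,w_1,w_2$ and translate. So the last term is at most
$$6\cdot24\int_{\{x\in K\text{ bad}\}}\int_Kg(x-y)^2\,dy\,dx .$$
For fixed $x$, write the inner integral as an integral over $y,w_1,w_2$ and apply Lemma 1. The lens $B\cap(B+y)$ lies in a ball of radius $(1-|y|^2/4)^{1/2}$, so the inner integral is at most
$$\int_B\lambda(B\cap(B+y))^2dy\le\int_0^1d\,r^{d-1}(1-r^2/4)^d\,dr\le d\,(3/4)^{d-1}.$$
With (4.7), this gives $R(K)\le\tilde R+Cd(3/4)^dD$.

Moreover, $\int\tilde f^2\le CD$ and $|\int\tilde f|=|\int(\tilde f-F)|\le CD$. It therefore suffices to prove
$$|\tilde R-R(B)|\le C(3/4)^d\Big(\Big|\int\tilde f\Big|+\int\tilde f^2\Big). \tag{4.12}$$
From now on we write $f$ for $\tilde f$, so that $|f|\le1/10$.

*Near ties.* For a configuration $\omega$, put $w_0=0$ and
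$$a_i=|w_i-x|,\qquad b_i=|w_i-y|,\qquad M=\max(a_0,b_0),\qquad M'=(1+1/d)M .$$
Define the rotation invariant measure
$$\nu(d\omega)=e^{-M^d/3}\,\mathbf 1\{a_1,a_2,b_1,b_2\le M'\}\,d\omega .$$
Let $N_\epsilon$ count those of the four differences $a_i-a_0$, $b_i-b_0$, $i=1,2$, whose absolute value is at most $\epsilon M/d$. We claim that for $d\ge4$,
$$\nu\{N_\epsilon\ge j\}\le C(3/4)^d\epsilon^j,\qquad j=0,1,2. \tag{4.13}$$

Put $r=|x-y|$. In cylindrical coordinates, the image of $dw$ under $w\mapsto(a,b)=(|w-x|,|w-y|)$ has density at most $d^2abh^{d-3}/r$, where $h$ is the distance from $w$ to the line through $x$ and $y$. If $a,b\le M'$, then $h\le H:=(M'^2-r^2/4)^{1/2}$.

Apply this to $w_0,w_1,w_2$, after translating $x$ to the origin. On the support of $\nu$, the density of $(r,a_0,b_0,a_1,b_1,a_2,b_2)$ under $d\omega$ is then at most
$$d^7M'^6H^3(rH^3)^{d-4}\le Cd^7\big(3\sqrt3/8\big)^dM^{4d-7},$$
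because $rH^3$ is largest at $r=M'$. Given $a_0$ and $b_0$, the other five variables range over a set of volume at most $CM^5\epsilon^j$. Since $3\sqrt3/8<3/4$ and $\int_0^\infty M^{4d-1}e^{-M^d/3}dM\le C$, we obtain (4.13).

Now let $\epsilon=\epsilon(\omega)=4\max_e|f(e)|\le2/5$. Under $\nu$, the direction of any one edge is uniform and independent of all the lengths. Summing over the edge that attains the maximum, we get
$$\int\epsilon^{2-j}\,\mathbf 1\{N_\epsilon\ge j\}\,d\nu\le C(3/4)^d\int f^2,\qquad j=0,1,2. \tag{4.14}$$
Call a quantity *negligible* if it is bounded by a constant times the right-hand side.

*Expansion.* Put $s=|x|^d$, $t=|y|^d$, and
$$\chi_x(w)=\mathbf 1\{|w-x|\le|x|\},\qquad\delta_x=\mathbf 1_{\tilde K_x}-\chi_x,\qquad I_0=\int\chi_x\chi_y\,dw .$$
If $w=x+\tau^{1/d}\theta$ and $u=f(\theta)-f(x)$, then $w\in\tilde K_x$ means $\tau\le se^u$. Consequently,
$$\delta_x(w_i)\ne0\quad\Longrightarrow\quad|a_i-a_0|\le\epsilon M/d, \tag{4.15}$$
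and similarly for $y$. In particular, both $I_0$ and $\tilde I$ are at most
$$\bar I:=\lambda\{w:|w-x|\le M',\ |w-y|\le M'\}.$$
They are also at most $e^{1/5}\min(s,t)$.

Apply Taylor's formula to $(\xi,\zeta,J)\mapsto\exp(-se^{-\xi}-te^{-\zeta})\varphi(J)$ between $(0,0,I_0)$ and $(f(x),f(y),\tilde I)$. On this segment, $-se^{-\xi}-te^{-\zeta}+J\le-M^d/2$ and $\varphi^{(j)}(J)\le\bar I^{2-j}e^J$ for $j=0,1,2$. Hence the integrand of $\tilde R-R(B)$ equals
$$e^{-s-t}\varphi(I_0)\big(sf(x)+tf(y)\big)+e^{-s-t}\varphi'(I_0)(\tilde I-I_0), \tag{4.16}$$
up to an error of at most
$$Ce^{-M^d/3}\big[\bar I^2(f(x)^2+f(y)^2)+(\tilde I-I_0)^2\big].$$

Write $\bar I^2$ and $(\tilde I-I_0)^2$ as integrals over $w_1,w_2$. By (4.15), and (4.14) with $j=0$ and $j=2$, the error has a negligible integral. By rotation invariance and (4.13), the integral of the first term of (4.16) has absolute value at most $C(3/4)^d|\int f|$.

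In the second term, the weight $\pi(x,y)=e^{-s-t}\varphi'(I_0)$ is at most $e^{-M^d}\bar I$, and
$$\tilde I-I_0=\int(\delta_x\chi_y+\chi_x\delta_y+\delta_x\delta_y)\,dw .$$
To estimate errors we take $w_1=w$ and let the factor $\bar I$ supply the integral over $w_2$. The product $\delta_x\delta_y$ forces $N_\epsilon\ge2$, so its contribution is negligible. By symmetry it remains to treat
$$\int\delta_x\chi_y\,dw=\int d\theta\int_s^{se^u}\chi_y(x+\tau^{1/d}\theta)\,d\tau .$$

First replace $\chi_y(w)$ by $\chi_y(w^*)$, where $w^*=x+|x|\theta$. By (4.15), $|w-w^*|\le\epsilon M/d$. So the two values differ only if $|b_1-b_0|\le\epsilon M/d$ as well. Then $N_\epsilon\ge2$, and the error is negligible.

The inner integral is now $s(e^u-1)\chi_y(w^*)$. Next replace $e^u-1$ by $u$. Since $|e^u-1-u|\le|u||e^u-1|$, the error is at most $\int|u|\,|\delta_x(w)|\,\chi_y(w^*)\,dw$. Its contribution is negligible by (4.14) with $j=1$.

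We are left with
$$\iiint\pi(x,y)\,s\,\chi_y(x+|x|\theta)\,\big(f(\theta)-f(x)\big)\,d\theta\,dx\,dy .$$
The weight is integrable and invariant under simultaneous rotations of $x,y,\theta$. Under it both $\theta$ and $x/|x|$ are uniform, so the integral is zero. This proves (4.12), and with it (4.6) and the theorem. □

### Proof of Theorem 3

Constants may now depend on $d$, $K$ and $m$. Let $a=m$ or $a\equiv1$, and set
$$Q_n=\int_Ba(x)\,m(X_{1,n}(x))\,dx .$$
For $a=m$ we have $\mathrm{Var}(W_n)=n\mathrm{Var}(Q_n)$, and $a\equiv1$ gives the rule of Section 3.

**Upper bounds.**
Let $N(x)$ be the nearest neighbor of $x$ among $X_2,\dots,X_n$. Put $A=A_n(X_1)$ and $\rho=\sup_{x\in A\cap B}\|x-N(x)\|_K$. By the Efron–Stein inequality [11], $\mathrm{Var}(Q_n)\le n\mathbb E\Delta_n^2$, where
$$\Delta_n=\int_{A\cap B}a(x)\big(m(X_1)-m(N(x))\big)dx .$$
For $x\in A\cap B$ we have $\|x-X_1\|_K\le\rho$ and $\|N(x)-X_1\|_K\le2\rho$. So $|\Delta_n|\le C\rho^{d+1}$.

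The cell $A$ is star-shaped about $X_1$. Hence, if $\rho>r$, some point of $B\cap(X_1+rK)$ is at distance at least $r$ from all of $X_2,\dots,X_n$. A union bound over an $r/2$-net of this set gives $\mathbb P\{\rho>r\}\le Ce^{-cnr^d}$. Thus $\mathrm{Var}(Q_n)=O(n^{-1-2/d})$ for every $K$.

Suppose now that $\|x\|_K^2=x\cdot\Sigma x$ with $\Sigma$ positive definite. If $\rho$ is below a suitable constant, then either $m$ vanishes on $X_1+2\rho K$, so that $\Delta_n=0$, or this ball lies inside $B$. In the second case $A\subset X_1+\rho K$. The function
$$\big(\|x-N(x)\|_K^2-\|x-X_1\|_K^2\big)_+$$
is then Lipschitz with compact support, and its gradient is $2\Sigma(X_1-N(x))\mathbf 1_A(x)$ almost everywhere. Integrating the gradient gives Sibson's identity [24],
$$\int_A(X_1-N(x))\,dx=0 .$$
The integrand of $\Delta_n$ equals $a(X_1)\nabla m(X_1)\cdot(X_1-N(x))+O(\rho^2)$, so $|\Delta_n|\le C\rho^{d+2}$. For larger $\rho$ this bound is trivial. Hence $\mathrm{Var}(Q_n)=O(n^{-1-4/d})$.

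**Lower bound.**
Fix $k\ge2$. For $u\in(\mathbb R^d)^k$, let $u_{j(x)}$ be the point farthest from $x$ among $u_1,\dots,u_k$, ties going to the largest index. Define the translation invariant, vector-valued function
$$H(u)=\int(x-u_{j(x)})\,e^{-v(x-u_{j(x)})}\,dx .$$
We show that
$$\liminf_{n\to\infty}n^{1+2/d}\,\mathrm{Var}(Q_n)\ge\frac1{k!}\int\!\!\int\big(a(z)\nabla m(z)\cdot H(0,u_2,\dots,u_k)\big)^2dz\,du_2\cdots du_k, \tag{4.17}$$
and that
$$H=0\text{ almost everywhere for every }k\quad\Longrightarrow\quad K\text{ is an ellipsoid}. \tag{4.18}$$
This suffices. Indeed, $a\nabla m$ is the gradient of a nonzero function with compact support, so the integral over $z$ is positive whenever $H\ne0$.

**Proof of (4.17).**
The orthogonality of the Hoeffding decomposition (see [11]) gives $\mathrm{Var}(Q_n)\ge\binom nk\mathbb E[h_n(X_1,\dots,X_k)^2]$, where
$$h_n(w)=\sum_{J\subset\{1,\dots,k\}}(-1)^{|J|}\,\mathbb E[Q_n\mid X_i=w_i,\ i\in J].$$

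With the notation (3.1), $p_x(X)$ is uniform on $[0,1]$, and $p_x(w)\ge c\,v(w-x)$ for $x,w\in B$. Let
$$b_x(p)=\mathbb E[m(X)-m(x)\mid p_x(X)=p].$$
A small ball centered at $x$ either misses the support of $m$ or lies in $B$. In the latter case the conditional law is symmetric about $x$. Thus $|b_x(p)|\le Cp^{2/d}$.

Let $n'=n-|J|$, let $w_{i}$ be the point nearest to $x$ among those with index in $J$, and put $p_i=p_x(w_i)$. The conditional expectation of $m(X_{1,n}(x))-m(x)$ is
$$(m(w_i)-m(x))(1-p_i)^{n'}+\int_0^{p_i}b_x(p)\,n'(1-p)^{n'-1}dp .$$
For $J=\emptyset$, omit the first term and integrate up to $1$. The second term equals
$$\int_0^1b_x(p)\,n(1-p)^{n-1}dp+O(n^{-1-2/d})+O(n^{-2/d}e^{-np_i/4}).$$
Its main part does not depend on $J$ and cancels in $h_n$. After integration over $x$, the errors are $O(n^{-1-2/d})$.

In the first term put $w_i=z+n^{-1/d}u_i$, with $z$ in the interior of $B$, and rescale $x$ in the same way. By dominated convergence, $n^{1+1/d}h_n(w)$ tends to
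$$a(z)\nabla m(z)\cdot\int\sum_{J\ne\emptyset}(-1)^{|J|}(u_{i}-x)\,e^{-v(x-u_{i})}dx,\qquad i=i(J,x).$$
The signs of the sets $J$ with a given nearest index $i$ sum to zero, unless $i=j(x)$, when they sum to $-1$. So the limit is $a(z)\nabla m(z)\cdot H(u)$. Taking $u_1=0$ and applying Fatou's lemma gives (4.17).

**Proof of (4.18).**
Call $y\in\partial K$ *regular* if the convex function $v$ is differentiable at $y$. Regular points are dense in $\partial K$, and the gradients at these points span $\mathbb R^d$. Take any finite symmetric set $y_1,\dots,y_k$ of regular points whose gradients $\xi_i=\nabla v(y_i)$ span $\mathbb R^d$. Note that $\xi_i\cdot y_i=d$. Define
$$\Phi(\gamma)=\int\exp\big(-\max_i(\xi_i\cdot x+\gamma_i)\big)\,dx,\qquad\gamma\in\mathbb R^k .$$
This function is positive, finite and locally Lipschitz.

Fix $\gamma$ with distinct coordinates. Since $H=0$ almost everywhere, we can choose, as $t\to\infty$, points
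$$u_i=-\Big(1+\frac{\gamma_i}{td}\Big)y_i+o(1/t)\qquad\text{with}\qquad H(t^{1/d}u)=0 .$$
After a change of variables, this equation reads
$$\int(x/t-u_{j})\exp\big(-t\,[\,v(x/t-u_j)-1\,]\big)\,dx=0,\qquad j=j(x/t).$$
For each $i$, the quantity $t[v(x/t-u_i)-1]$ tends to $\xi_i\cdot x+\gamma_i$. By convexity it is at least $\xi_i\cdot x+\gamma_i-o(1)$, uniformly in $x$. The limiting affine functions are distinct, so their ties have measure zero. Dominated convergence gives
$$\sum_iy_i\,\partial_i\Phi(\gamma)=0 .$$
This holds for almost every $\gamma$. Hence
$$\Phi(e\cdot y_1,\dots,e\cdot y_k)=\Phi(0)\qquad\text{for all }e\in\mathbb R^d. \tag{4.19}$$

We claim that $\sum\beta_i\xi_i=0$ implies $\sum\beta_iy_i=0$. Since the set of pairs $(y_i,\xi_i)$ is symmetric, we may assume that $\beta_i\ge0$ and $\sum\beta_i=1$. Suppose that $\bar y=\sum\beta_iy_i\ne0$. Then for $t>0$,
$$\max_i(\xi_i\cdot x+t\bar y\cdot y_i)\ge\max\big(t|\bar y|^2,\ c|x|-Ct\big).$$
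So for $e=t\bar y$ the left-hand side of (4.19) tends to zero as $t\to\infty$, which is a contradiction.

Choose $d$ regular points whose gradients form a basis, and let $L$ be the linear map that sends these gradients to the points. By the claim, $y=L\nabla v(y)$ for every regular $y$. Since regular points span $\mathbb R^d$, the map $L$ is invertible, and $y\cdot L^{-1}y=d$ on a dense subset of $\partial K$. Therefore $\|\cdot\|_K^2$ is a quadratic form. □

### Proof of Proposition 1

The proof of Theorem 1 in [9] uses the metric only through the following three facts.

(i) $\sup_nn^k\,\mathbb E[\mu(A_n(X_1))^k]<\infty$ for $k\le4$.

(ii) $\mathbb E|h(X_{j,n}(X))-h(X)|\to0$ for bounded measurable $h$ and $j=1,2$, where $X_{j,n}$ denotes the $j$-th nearest neighbor.

(iii) $n^2\,\mathbb E\big[(Y_1-m(X_1))^2\big(\int_{A_n(X_1)}m\,d\mu\big)^2\big]\to\alpha(K)\int(M_2-m^2)m^2\,d\mu$.

We check these directly. In particular, we do not rely on the dimension-free constants of [9, Lemma 1], because the final comparison in its proof runs in the direction opposite to the one required.

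Cover $\mathbb R^d$ by finitely many cones, in each of which any two unit vectors are at $K$-distance less than one. If $y,z$ lie in the same cone and $0<\|z\|_K\le\|y\|_K$, then $\|y-z\|_K<\|y\|_K$. So, within each cone with apex $X_1$, the cell extends no farther than the nearest sample point in that cone. Given $X_1$, the measure of this part of the cell exceeds $t$ with probability at most $(1-t)^{n-1}$. This proves (i), even conditionally on $X_1$ and uniformly in its value. The same cone property gives Stone's lemma [16, Lemma 6.3] for $\|\cdot\|_K$, and (ii) follows by approximating $h$ with continuous functions.

For (iii), let $p$ be the density of $\mu$, and let $x$ be a Lebesgue point of $p$ and of $mp$ with $p(x)>0$. Given $X_1=x$, the second moment of $n\int_{A_n(X_1)}m\,d\mu$ equals
$$n^2\iint\big(1-\mu(x+(K_y\cup K_z))\big)^{n-1}(mp)(x+y)\,(mp)(x+z)\,dy\,dz .$$
After rescaling, the part with $v(y),v(z)\le t/(np(x))$ converges to $m(x)^2$ times the integral (2.1) restricted to $v\le t$ in both variables.

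For small $y$ we have $\mu(x+K_y)\ge p(x)v(y)/2$ and $\mu(x+\|y\|_KK)\le2p(x)v(y)$. For all other $y$, the measure $\mu(x+K_y)$ is bounded below, since $K_{\tau y}\subset K_y$ for $0\le\tau\le1$. So the rest of the integral is at most $C\int_t^\infty se^{-s/3}ds+o(1)$.

Letting $t\to\infty$ shows that the conditional second moment tends to $\alpha(K)m(x)^2$. The conditional form of (i) and dominated convergence now give (iii). □
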